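# Independence of Cores in Combinatorial Markets with Side Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which outcomes of a combinatorial market are stable depends on how packages may be priced and on who may exchange side payments. Grosz & Vanoli consider 25 combinations of such rules and prove that 17 of them always yield the core with transferable utility (the TU-core). This leaves at most nine different cores.

We show that these nine cores are independent. Choose a rational polytope for the TU-core and an arbitrary finite union of rational polytopes for each of the other eight. Then a single economy, with at most two copies of each item, has cores that are affinely isomorphic to the nine chosen sets. In particular, all 512 patterns of empty and non-empty cores occur. We also characterize the sets of settings in which a single payoff vector can be stable.

The same boundary appears in computational complexity. For XOR valuations with numbers in binary, deciding whether a stable outcome exists is $\Delta_2^p$-complete in the 17 settings. It is $\Sigma_2^p$-complete in each of the other eight, already with two copies of each item. With one copy of each item, all 25 cores coincide.

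## 1 Introduction

A market outcome is stable if no group of traders can leave and make all of its members better off. In assignment markets, where everyone trades at most one item, the stable payoff vectors form a non-empty polytope [13]. In combinatorial markets, where agents trade bundles, this set (the *core*) can be empty. It also depends on the rules of the market, since these constrain both the outcome and the deviations from it.

Bikhchandani & Ostroy [4] describe four *orders* of such rules, ranging from linear item prices to fully personalized package prices. Bichler & Waldherr [2] add a fifth. Grosz & Vanoli [7] combine each order $h$ with a restriction $r\in\{\mathrm{no},\mathrm{buy},\mathrm{sell},\mathrm{sep},\mathrm{full}\}$ on side payments. Their collapse theorem [7, Theorem 1.3] shows that the core equals the TU-core in all but eight of the 25 settings $(h,r)$. We call these eight *restricted*:

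$$(1,\mathrm{no}),\ (1,\mathrm{buy}),\ (1,\mathrm{sell}),\ (2,\mathrm{no}),\ (2,\mathrm{buy}),\ (2,\mathrm{sell}),\ (3,\mathrm{no}),\ (3,\mathrm{buy}).$$

They also give economies in which stable welfare depends on the setting, in which every core is empty, and in which some restricted cores are non-empty although the TU-core is empty [7, Examples C.9–C.14]. These examples leave room for further collapses and for weaker relations. For instance, a non-empty TU-core might guarantee a stable outcome in some restricted setting.

In related work, Bichler & Waldherr [3] prove that finding a welfare-maximizing core outcome is $\Sigma_2^p$-hard when buyers have budgets. Core non-emptiness is $\Sigma_2^p$-complete for additive hedonic games [15] and for games whose payoffs are constrained by mixed-integer programs [5]. For compactly represented TU games with coalition structures, it is $\Delta_2^p$-complete [6]. Realization theorems are known for non-cooperative games: sets of Nash equilibria can have the topology of any non-empty compact semi-algebraic set [1]. Closest in form to our main result is the theorem of Lehrer, Solan & Viossat [10], who prescribe the Nash and the correlated equilibrium payoffs of one bimatrix game simultaneously.

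### Our Contributions

We determine how far the collapse theorem can be extended. Let $\Sigma$ consist of the eight restricted settings and one element $\mathrm{TU}$ that stands for the other 17. Write $\mathcal C_\sigma$ for the core in setting $\sigma$. Our main result says that the shapes of any eight of these cores place no constraint on the shape of the ninth.

**Theorem 1.1.** *For each $\sigma\in\Sigma$, let $K_\sigma\subseteq\mathbb R^d_{\ge0}$ be a finite union of rational polytopes, where $K_{\mathrm{TU}}$ is a single polytope. Any of these sets may be empty. Then there is an economy with rational valuations, at most two copies of each item, and $d$ designated sellers, such that for every $\sigma\in\Sigma$ the projection to the payoffs of these sellers is a bijection from $\mathcal C_\sigma$ onto $K_\sigma$ with an affine inverse.*

The description is exact, since the cores of every economy with rational valuations are sets of this form (Lemma 2.2). The bound of two copies is optimal, since all cores coincide when each item has one copy (Lemma 2.1).

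**Corollary 1.2.** *For each of the 512 sets $P\subseteq\Sigma$, some economy with at most two copies of each item has a stable outcome exactly in the settings of $P$.*

Thus the TU-core can be non-empty while all eight restricted cores are empty. Stable outcomes can also exist in 24 settings and fail to exist in any one chosen restricted setting.

One relation does hold when we fix a payoff vector. For restricted settings, write $(h,r)\preceq(h',r')$ if $h\in\{1,h'\}$ and $r\in\{\mathrm{no},r'\}$, and let $\mathrm{TU}$ be the greatest element of $\Sigma$. Call $P\subseteq\Sigma$ *order-convex* if $\sigma\preceq\rho\preceq\tau$ and $\sigma,\tau\in P$ imply $\rho\in P$.

**Theorem 1.3.** *A set $P\subseteq\Sigma$ equals $\{\sigma:\pi\in\mathcal C_\sigma\}$ for some economy and some vector $\pi$ if and only if it is order-convex. Two copies of each item suffice.*

Finally, we classify the existence problem in all 25 settings.

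**Theorem 1.4.** *Consider the problem of deciding whether an economy with XOR valuations, with numbers in binary, has a non-empty core in a fixed setting.*

- *In each restricted setting, the problem is $\Sigma_2^p$-complete. It remains so for economies that have at most two copies of each item and a non-empty core in the other 24 settings.*
- *In each of the remaining 17 settings, it is $\Delta_2^p$-complete.*
- *With one copy of each item, it is $\Delta_2^p$-complete in all 25 settings.*

Hence, unless $\Sigma_2^p=\Delta_2^p$, no polynomial-time modification of the economy reduces a restricted setting to transferable utility. In contrast to [3, 5], the input contains no budgets or other constraints on payoffs. The additional hardness is caused by the market rules.

The proofs rest on trades, called *locks*, that can be carried out exactly from a given setting upwards (Section 3). Competition between locks makes the payoffs of certain agents reveal the setting. These agents then switch on a separate family of deviations in each setting, and that family cuts out the desired core (Section 4).

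## 2 Preliminaries

We use the model of [7]. An *economy* has buyers $I$, sellers $J$, and finitely many indivisible items, possibly in several copies. Let $N=I\cup J$. A bundle $\omega$ is a multiset of items, and $|\omega|$ is its size. Seller $j$ owns a bundle $\Omega_j$. Each agent $k$ has a monotone valuation $v_k$ with $v_k(\emptyset)=0$.

An *XOR valuation* (cf. [11]) is given by a list of bundles with non-negative rational amounts, which includes the empty bundle with amount zero. For a buyer, $v_i(\omega)$ is the largest amount of a listed bundle contained in $\omega$. For a seller, whose list includes $\Omega_j$, $v_j(\omega)$ is the smallest amount of a listed bundle containing $\omega$.

### 2.1 Market Settings

In an *allocation* of a coalition $C\subseteq N$, each seller offers one package to each buyer in $C$, and each buyer requests one package from each seller in $C$. Packages may be empty. The packages of agent $k$ add up to its *cumulative bundle* $\omega_k$, with $\omega_j\le\Omega_j$ for sellers. The order $h$ determines how offers and requests must match and how they are priced.

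| $h$ | Matching condition | Prices |
|---|---|---|
| 1 | Each item is requested as often as it is offered | Linear, $p\cdot\omega$ |
| 2 | Each non-empty package is requested as often as it is offered | $p(\omega)$ |
| 3 | Each buyer $i$ requests each non-empty package as often as it is offered to $i$ | $p_i(\omega)$ |
| 4 | Buyer $i$ requests from $j$ what $j$ offers to $i$ | $p_{ij}(\omega)$ |
| 5 | Each item is requested as often as it is offered | $p_k(\omega_k)$, budget balanced |

Prices are non-negative, and the empty package has price zero. An allocation that meets the fourth condition is a *direct trade*. It is admissible in every order.

Side payments are allowed between no agents ($\mathrm{no}$), among buyers ($\mathrm{buy}$), among sellers ($\mathrm{sell}$), within each side ($\mathrm{sep}$), or between all agents ($\mathrm{full}$). An *assignment* consists of an allocation, prices, and side payments. Let $t_k$ be the net amount of money that $k$ receives, so that $\sum_{k\in C}t_k=0$. The payoffs are $\pi_i=v_i(\omega_i)+t_i$ for buyers and $\pi_j=t_j-v_j(\omega_j)$ for sellers. Their sum is the *welfare* of the allocation. We write $\pi(C)=\sum_{k\in C}\pi_k$.

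### 2.2 Stability

A coalition *attains* the payoff vectors of its assignments. It *blocks* $\pi\in\mathbb R^N$ if it attains a vector that is strictly larger for all of its members. The *core* consists of the *stable* vectors, which are attained by $N$ and blocked by no non-empty coalition. This is the NTU-core of [7]. By [7, Theorem 1.2], it also covers the $\mathcal T$-cores defined there for side-payment partitions.

Singletons attain zero, so stable vectors are non-negative. The core therefore depends only on the non-negative vectors that coalitions attain. We represent $\mathrm{TU}$ by the setting $(1,\mathrm{full})$. If $w(C)$ is the maximum welfare of $C$, then

$$\mathcal C_{\mathrm{TU}}=\{\pi:\ \pi(N)=w(N),\ \pi(C)\ge w(C)\text{ for all }C\subseteq N\}.\tag{1}$$

By [7, Remark 3.7 and Lemma 3.8], a non-negative attainable vector remains attainable if more side payments are allowed, if the order changes from 1 to 2 or 3, or if it changes from 2 or 3 to 4. In particular, it remains attainable when we pass from $\sigma$ to any $\tau\succeq\sigma$.

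**Lemma 2.1.** *If each item has one copy, all 25 cores coincide.*

*Proof.* Given a fourth-order assignment, put the price of each traded package on one of its items and price all other items at zero. This gives a first-order assignment with the same payoffs. For each $r$, the orders 1 to 4 thus have the same non-negative attainable vectors. The collapse theorem for $h\in\{4,5\}$ completes the proof. ∎

The next lemma provides the converse of Theorem 1.1 and the short certificates needed for Theorem 1.4. A similar polyhedral argument is used in [5].

**Lemma 2.2.** *For rational valuations, $\mathcal C_{\mathrm{TU}}$ is a rational polytope and each restricted core is a finite union of rational polytopes. For XOR valuations, a non-empty restricted core contains a vector of polynomial encoding length.*

*Proof.* The first claim follows from (1). In a restricted setting, fix a coalition $C$ and one of its allocations. The resulting payoff vectors are $a+Gz$ with $z\ge0$. Here $a$ lists the payoffs without money, and each column of the integer matrix $G$ describes one price that is used or one direction of a permitted side payment.

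The columns sum to zero, so the polytope $\Lambda=\{\lambda\ge0:\sum_k\lambda_k=1,\ \lambda^\top G\le0\}$ is non-empty. By LP duality,

$$\max\{\varepsilon:\ a+Gz\ge\pi_C+\varepsilon\mathbf 1,\ z\ge0\}=\min_{\lambda\in\Lambda}\lambda\cdot(a-\pi_C).$$

Hence $C$ cannot block $\pi$ with this allocation if and only if $\lambda\cdot\pi_C\ge\lambda\cdot a$ for some vertex $\lambda$ of $\Lambda$.

Choose one such inequality for every coalition and allocation. Choose also one allocation of $N$, and add its conditions $\pi=a+Gz$, $z\ge0$, $\pi\ge0$. This defines a pointed rational polyhedron whose projection to $\pi$ is bounded. The core is the union of these projections over the finitely many choices.

For XOR valuations, the number of variables and the length of each constraint are polynomial. The vertices then have polynomial length as well [12, Theorem 10.2]. ∎

### 2.3 Menu Economies

It is convenient to build examples without free disposal and without sign constraints. In a *menu economy*, agent $k$ has a finite menu of bundles with rational *net values* $u_k(\omega)$ of any sign. The menu contains $\emptyset$ with net value zero, and a seller's endowment is the coordinatewise maximum of its menu. Cumulative bundles must be on the menus, prices may be negative, and the payoff of $k$ is $u_k(\omega_k)+t_k$. All other rules are unchanged.

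**Lemma 2.3.** *From a menu economy with at most two copies of each item, one can compute in polynomial time an economy with XOR valuations that has the same agents, the same endowments, and the same core in every $\sigma\in\Sigma$.*

*Proof.* Let $n=|N|$, $U_k=\max_\omega|u_k(\omega)|$, $U=\sum_kU_k$, and $L=n!\,2^nU+1$. List each menu bundle with amount $L|\omega|+u_i(\omega)$ for a buyer and $L|\omega|-u_j(\omega)$ for a seller. Each seller also lists $\Omega_j$ with amount $L|\Omega_j|+L$.

Since $L>2U$, the valuation of a menu bundle is $L|\omega|+u_i(\omega)$ or $L|\omega|-u_j(\omega)$, respectively. Off the menus, we have $v_i(\omega)\le L|\omega|-L+U_i$ and $v_j(\omega)\ge L|\omega|+L-U_j$. The terms $L|\omega_k|$ cancel in the welfare. An allocation that leaves some menu therefore has welfare at most $U-L<0$.

So an assignment with non-negative payoffs in the new economy stays on the menus. Subtracting $L|\omega|$ from the price of every package $\omega$ gives an assignment of the menu economy with the same payoffs.

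Conversely, take an assignment with non-negative payoffs in the menu economy. Each payoff is at most $U$, so $|t_k|\le2U$. For the fixed allocation, $t$ is a linear function of the prices and side payments, which are unrestricted in sign. Its matrix has entries in $\{0,\pm1,\pm2\}$, because there are at most two copies of each item. By Cramer's rule, a basic solution produces the same $t$ with all variables at most $n!\,2^nU<L$ in absolute value. Adding $L|\omega|$ to the price of every package $\omega$ makes the prices non-negative and gives the same payoffs in the new economy.

Every coalition thus attains the same non-negative vectors in both economies. ∎

From now on, all constructions are menu economies. In an allocation, agents with an empty cumulative bundle are *idle*. Join two other agents if their cumulative bundles share an item. A connected component $N_D$, together with its cumulative bundles, is a *deal* $D$, and we say that the allocation *executes* it. Its *value* $u(D)$ is the sum of its members' net values. Welfare is the total value of the executed deals.

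Assignments on disjoint sets of agents and items can be combined, by filling the additional labels with empty packages.

A deal is *free* in $\sigma$ if the coalition $N_D$ attains every vector with sum $u(D)$ by executing it. It is *plain* if each of its items has only one copy. Plain deals are free in every setting. Indeed, trade directly and price one item on each edge of a spanning tree. Removing leaves one at a time shows that these prices can produce any transfers with sum zero.

**Lemma 2.4.** *Let $\pi$ be stable in $\sigma$. Then $\pi(N_D)\ge u(D)$ for every deal $D$ that is free in $\sigma$. If an assignment with payoffs $\pi$ executes only free deals, then equality holds for these deals, and idle agents earn zero.*

*Proof.* If $\pi(N_D)<u(D)$, then $N_D$ blocks by sharing the difference. For the second claim, sum the inequalities over the executed deals. Their values add up to $\pi(N)$, and $\pi\ge0$. ∎

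## 3 Separating the Settings

A common price can force two agents to receive the same amount of money. In this section, we use this effect to construct deals that distinguish all nine settings.

### 3.1 Contracts and Ties

We build economies by adding *contracts*. A contract introduces new items and gives each of its members one new menu entry. A *bilateral* contract is the sale of one single-copy item from a seller to a buyer. A *compound* contract has the following members, all distinct.

- Four new agents are its *hubs*: buyers $B,B'$ and sellers $S,S'$. They trade one single-copy item along each edge of the path $B,S',B',S$.
- Each *guest* trades one single-copy item, with $B$ if it is a seller and with $S$ if it is a buyer.
- Each *tie* has two members $k,k'$, its *pins*. It has its own item $a$, or its own items $a,b$, in two copies each. The table below lists the possible types. A contract has at most one tie of type 2 and at most one of type 3.

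| Type | Pins $k,k'$ | Role of the hubs | Equation | Closed when |
|---|---|---|---|---|
| 0 | Each sells $\{a\}$ | $B$ buys both | $t_k=t_{k'}$ | $r\in\{\mathrm{no},\mathrm{buy}\}$ |
| 1 | Each buys $\{a\}$ | $S$ sells both | $t_k=t_{k'}$ | $h\in\{1,2\}$, $r\in\{\mathrm{no},\mathrm{sell}\}$ |
| 2 | Each buys $\{a,b\}$ | $S$ sells both | $t_k=t_{k'}$ | $h=1$, $r\in\{\mathrm{no},\mathrm{sell}\}$ |
| 3 | Each sells $\{a,b\}$ | $B$ buys both | $t_k=t_{k'}$ | $h\in\{1,3\}$, $r\in\{\mathrm{no},\mathrm{buy}\}$ |
| 4 | Each sells $\{a\}$ | $B,B'$ buy one each | $t_k=t_{k'}$ | $h\in\{1,2\}$, $r\in\{\mathrm{no},\mathrm{buy}\}$ |
| 5 | $k$ buys $\{a,a,b,b\}$, $k'$ sells $\{a,b\}$ | $S$ sells $\{a,b\}$ | $t_k=-2t_{k'}$ | $h\in\{1,3\}$, $r=\mathrm{no}$ |

The last column refers to restricted settings. In all other settings of $\Sigma$, including $\mathrm{TU}$, the tie is *open*. The value of a contract is placed on the entry of $B$, or on the buyer's entry if the contract is bilateral. Other net values are zero unless stated otherwise.

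In every allocation, either all members of a contract choose their entries or none does. The single-copy items force hubs and guests to act together. In types 0 to 4, the hubs then trade zero or two copies of $a$, and the pins must follow. In type 5, the only buyer of $a$ takes zero or two copies, so $k$, $k'$ and $S$ act together. The deals of an economy built from contracts are therefore exactly its contracts.

The next lemma shows that closed ties are the only restrictions on transfers. It uses the observation of [7, Example C.3] that a second-order clearinghouse lets two agents exchange several packages.

**Lemma 3.1.** *Let $D$ be a compound contract and $\sigma\in\Sigma$.*

1. *Every assignment in $\sigma$ that executes $D$, for any coalition, satisfies the equations of the closed ties of $D$.*
2. *By executing $D$, the coalition $N_D$ can realize all transfers with sum zero that satisfy these equations.*

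*Proof.* Both claims are immediate for $\mathrm{TU}$, so let $\sigma=(h,r)$ be restricted.

For the first claim, note that the pins of a closed tie cannot use side payments. If $h=1$, the equation follows from linearity. If $h=2$, the type is 0, 1 or 4, and the only non-empty package of each pin is $\{a\}$.

If $h=3$, the type is 0, 3 or 5, and only one buyer can accept the items of the tie. Each selling pin must offer its whole bundle to this buyer as one package. In types 0 and 3, both pins then receive the same price. In type 5, the package from $S$ to $k$ is also exactly $\{a,b\}$, since $k$ accepts no other items. So $k$ pays $2p_k(\{a,b\})$ and $k'$ receives $p_k(\{a,b\})$.

For the second claim, start from the direct trade described by the contract. Every package with items of a tie has a pin at one end. Hence each non-empty package consists either of one single-copy item or of items of one tie, and we can price the ties separately. A linear price on $a$ realizes every pair $(t_k,t_{k'})$ that satisfies the equation. For an open tie, one of the following cases applies and makes all pairs realizable.

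- A pin may use side payments. It exchanges money with a hub on its own side.
- We have $h=3$ and type 1, 2 or 4. The two packages go to different buyers and have independent prices.
- We have $h=2$ and type 2, 3 or 5. At both of its ends, split the package $\{a,b\}$ of $k'$ into $\{a\}$ and $\{b\}$. The prices $p(\{a\})$ and $p(\{a,b\})$ now act independently on $(t_k,t_{k'})$.

In the last case, no agent may have more packages than there are agents on the other side. Each of $B$ and $S$ gains at most one package, and each had an unused label because they do not trade with each other. The buying pin of type 5 has three packages, and $S,S',k'$ are three sellers. Every other pin has at most two packages, and each side contains two hubs.

The pins now receive the required transfers. The amounts still owed to hubs and guests sum to zero. These agents are connected by a tree of single-copy items, whose prices settle the amounts. ∎

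### 3.2 Locks

Let $\tau\in\Sigma$. A *$\tau$-lock* for a buyer $y$ is a compound contract whose only guest is $y$. It has one tie of each type among $1,\dots,5$ that is open in $\tau$. Its pins are new agents, and in each tie the entries of $k$ and $k'$ have net values $Z$ and $-Z$.

Here $Z$ is any rational number larger than the maximum welfare of the finished economy. This choice is not circular, because the two net values cancel in the value of the lock.

**Lemma 3.2.** *If $\sigma\succeq\tau$, a $\tau$-lock is free in $\sigma$. Otherwise, no assignment in $\sigma$ with non-negative payoffs executes it.*

*Proof.* The open types among $1,\dots,5$ are as follows. In $\mathrm{TU}$, all five are open.

| | $r=\mathrm{no}$ | $r=\mathrm{buy}$ | $r=\mathrm{sell}$ |
|---|---|---|---|
| $h=1$ | none | 1, 2, 5 | 3, 4, 5 |
| $h=2$ | 2, 3, 5 | 1, 2, 3, 5 | 2, 3, 4, 5 |
| $h=3$ | 1, 2, 4 | 1, 2, 4, 5 | (part of TU) |

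The set for $\tau$ is contained in the set for $\sigma$ exactly when $\tau\preceq\sigma$. In that case, the lock has no closed tie and is free by Lemma 3.1.

Otherwise, one of its ties is closed. For types 1 to 4, executing the lock gives $\pi_k-\pi_{k'}=2Z$. This is impossible for non-negative payoffs whose sum is less than $Z$. For type 5, it gives $\pi_k+2\pi_{k'}=-Z<0$. ∎

Locks already suffice to describe the settings in which one vector is stable.

*Proof of Theorem 1.3.* Let $\pi$ be stable in $\sigma$ and $\tau$, and let $\sigma\preceq\rho\preceq\tau$. Then $\pi$ is attainable in $\rho$ because it is attainable in $\sigma$. A coalition that blocks it in $\rho$ would also block it in $\tau$. So $\pi$ is stable in $\rho$.

Conversely, let $P$ be order-convex. Let $P^\uparrow$ and $P^\downarrow$ be the sets of settings weakly above and weakly below some element of $P$. Take one buyer $y$. Add a $\tau$-lock of value 1 for $y$ for each $\tau\in P$, and one of value 2 for each $\tau\notin P^\downarrow$. Let $\pi$ give 1 to $y$ and 0 to everyone else.

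Every deal contains $y$, so at most one is executed. By Lemma 3.2, $\pi$ is attainable in $\sigma$ exactly when a lock of value 1 is free, that is, when $\sigma\in P^\uparrow$. It is blocked exactly when a lock of value 2 is free, that is, when $\sigma\notin P^\downarrow$. Hence $\pi$ is stable exactly on $P^\uparrow\cap P^\downarrow=P$. ∎

## 4 Stable Solutions

We now construct an economy in which each setting imposes its own system of inequalities on the payoffs. We then show that such systems describe all the sets in Theorem 1.1.

### 4.1 Prescribing Inequalities

The construction starts from a *frame* with positive rational parameters $R,H,A$. It uses the familiar fact that an agent with two interchangeable partners extracts the whole surplus (cf. [13]). The frame has three parts.

- There are finitely many disjoint *pairs*, each consisting of a buyer and a seller with a bilateral contract of value $R$. Let $V$ be the set of their agents.
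- For each $\tau\in\Sigma$, there is a *switch*. Its seller $s_\tau$ has a bilateral contract of value $H$ with each of two buyers $y_\tau,y'_\tau$. Each of these buyers also has two $\tau$-locks of value $2H$.
- There is one *anchor*. Its seller $s_0$ has a bilateral contract of value $A$ with each of two buyers $y_0,y'_0$.

The *guards* of $\tau$ are the agents in

$$G_\tau=\{y_0,y'_0,s_\tau\}\cup\{y_\rho:\rho\in\Sigma,\ \rho\not\preceq\tau\}.$$

**Definition 4.1 (Test).** A *$\tau$-test* is a deal $D$ whose members are the guards $G_\tau$, some agents of $V$, and some agents outside the frame. It is either plain or a compound contract. In the latter case, each of its ties has type 0 or 1, is closed in $\tau$, and has pins in $V$ with net value zero. The *inequality of the test* is

$$\sum_{\text{ties }\{k,k'\}}2\max\{\pi_k,\pi_{k'}\}\ +\sum_{\substack{k\in N_D\cap V\\ k\text{ not a pin}}}\pi_k\ \ge\ u(D).\tag{2}$$

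Consider an economy whose deals are the contracts of the frame and any number of tests. Choose $H>0$ at least as large as the value of every test. Choose $A$ larger than $H$ plus the total value of all contracts of the pairs and switches. All tests and anchor contracts meet in the anchor, so at most one of them is executed. Welfare is thus less than $2A$, and we may take $Z=2A$.

Call $\pi\ge0$ *normal for $\sigma$* if it has the following form:

- The two payoffs in each pair sum to $R$.
- The seller $s_0$ earns $A$.
- For $\tau\preceq\sigma$, both $y_\tau$ and $y'_\tau$ earn $2H$. For $\tau\not\preceq\sigma$, the seller $s_\tau$ earns $H$.
- All other agents outside $V$ earn zero.

**Lemma 4.2.** *For every $\sigma\in\Sigma$, the core $\mathcal C_\sigma$ consists exactly of the vectors that are normal for $\sigma$ and satisfy the inequalities of all $\sigma$-tests.*

*Proof.* We first show that a stable vector $\pi$ is normal. Fix an assignment with payoffs $\pi$. If it executes a test, it executes neither anchor contract, so its welfare is less than $A$. Then $\{s_0,y_0\}$ blocks. Hence only contracts of the frame are executed. They are free by Lemma 3.2, so both parts of Lemma 2.4 apply.

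Each pair earns at least $R>0$. It therefore executes its contract and earns exactly $R$. One of $y_0,y'_0$ is idle and earns zero. So $s_0$ earns at least $A$, which means that it executes a contract and takes its whole value. If $\tau\not\preceq\sigma$, no $\tau$-lock is executed, and the same argument applies to $s_\tau$ with value $H$.

If $\tau\preceq\sigma$, one of the two locks of $y_\tau$ is not executed. That lock is free and its other members are idle, so $y_\tau$ earns at least $2H$. Thus $y_\tau$ executes its other lock and takes its whole value. The same holds for $y'_\tau$, and $s_\tau$ is idle. This accounts for all welfare, so $\pi$ is normal.

Now let $\pi$ be any normal vector. It is attainable, by combining the free contracts just described. Moreover,

$$\pi(N_D)\ge u(D)\quad\text{for every contract $D$ of the frame that is free in }\sigma.\tag{3}$$

By definition, $\pi(G_\sigma)=0$. For $\tau\ne\sigma$, we have $\pi(G_\tau)\ge H$. Indeed, either $\tau\not\preceq\sigma$ and $s_\tau$ earns $H$, or $\tau\prec\sigma$ and $y_\sigma\in G_\tau$ earns $2H$. It remains to show that $\pi$ is blocked if and only if it violates the inequality of a $\sigma$-test.

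Suppose that $C$ blocks $\pi$ with payoffs $\tilde\pi$. Some executed deal $D$ satisfies $u(D)>\pi(N_D)$. By Lemma 3.2 and (3), it is not a contract of the frame. By the choice of $H$, it is not a $\tau$-test for $\tau\neq\sigma$. So $D$ is a $\sigma$-test, and it is the only executed test.

By (3), the agents of $C\setminus N_D$ receive at least the total value of the other executed deals. Hence $u(D)\ge\tilde\pi(N_D)$. By Lemma 3.1, the two pins of each tie of $D$ have equal payoffs in $\tilde\pi$. As all members improve, $\tilde\pi(N_D)$ exceeds the left-hand side of (2). So (2) is violated.

Conversely, suppose that $\pi$ violates (2) for a $\sigma$-test $D$ by an amount $\delta>0$. Give both pins of each tie the larger of their two payoffs, and give every other member its payoff in $\pi$. Then add $\delta/|N_D|$ for all members. The members outside $V$ earn zero in $\pi$, so the new payoffs sum to $u(D)$. They are attainable by $N_D$, either because $D$ is plain or by Lemma 3.1. Thus $N_D$ blocks. ∎

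We can now *impose* in a setting $\tau$ any inequality of the form (2) that involves distinct agents of $V$ and has a rational right-hand side, subject to one condition. The pins must be sellers if $r\in\{\mathrm{no},\mathrm{buy}\}$ and buyers if $r=\mathrm{sell}$, and there must be no pins if $\tau=\mathrm{TU}$. To do so, we add a compound contract with ties of type 0 or 1, respectively. Its guests are $G_\tau$ and the remaining agents of the inequality, and its value is the right-hand side.

**Example 4.3.** Let $P\subseteq\Sigma$ and use a frame without pairs. For each $\tau\notin P$, add a contract of value 1 with guests $G_\tau$ and no ties. It imposes $0\ge1$ in $\tau$. The core is then a single point in the settings of $P$ and empty in all others. This establishes Corollary 1.2.

### 4.2 Prescribing the Cores

A union of polytopes is described by disjunctions of arbitrary length, whereas a tie compares only two payoffs. The following lemma bridges this gap without introducing non-affine auxiliary variables.

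**Lemma 4.4.** *Every finite union $K\subseteq\mathbb R^d$ of rational polytopes is the solution set of finitely many inequalities*

$$g_0(x)+\sum_{\ell=1}^m2\max\{g_\ell(x),0\}\ge0\tag{4}$$

*with rational affine functions $g_0,\dots,g_m$. For a single polytope, $m=0$ suffices.*

*Proof.* The last claim is clear, and it covers the empty set. Let $K$ be the union of $m$ polytopes, each given by inequalities of the form $f(x)\le0$. By the distributive law, $x\in K$ if and only if $\min_\ell f_\ell(x)\le0$ for every choice of one function $f_\ell$ from each polytope. For real numbers $f_1,\dots,f_m$, we have

$$\min_\ell f_\ell\le0\quad\Longleftrightarrow\quad\sum_{\ell=1}^m\max\{f_e-f_\ell,0\}\ge f_e\ \text{ for all }e\in\{1,\dots,m\}.$$

Indeed, if $f_\ell\le0$, the term with index $\ell$ is already at least $f_e$. If all the numbers are positive, the inequality fails for an index $e$ at which the minimum is attained. Now take $g_0=-f_e$ and $g_\ell=(f_e-f_\ell)/2$. ∎

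*Proof of Theorem 1.1.* Describe each $K_\sigma$ as in Lemma 4.4, with $m=0$ for $\mathrm{TU}$. Choose a positive integer $R_0$ such that the box $[0,R_0]^d$ contains all nine sets. Choose an integer $M\ge R_0$ such that $|g|\le M$ on the box for all functions $g$ in these descriptions, and let $R=2M$. Inequality (4) is equivalent to

$$\bigl(M+g_0(x)\bigr)+\sum_{\ell=1}^m2\max\{M+g_\ell(x),\,M\}\ge(2m+1)M.\tag{5}$$

On the box, each of its $2m+1$ affine terms takes values in $[0,R]$.

Start with $d$ pairs, and denote the payoffs of their sellers by $x_1,\dots,x_d$. In a normal vector, each pair $(i,j)$ satisfies $-\pi_j=\pi_i-R$. Hence any linear inequality or equation with coefficients $\pm1$ on the payoffs of distinct sellers in $V$ can be imposed in any setting. We impose $x_\ell\le R_0$ for all $\ell$ in all nine settings.

Next, let $f$ be a rational affine function that maps the box into $[0,R]$. We can force the seller of a new pair to earn $z=f(x)$ as follows. Clear denominators to obtain $qz=\sum_\ell a_\ell x_\ell+\beta$ with integers $q\ge1$ and $a_\ell$. Add $q$ pairs whose sellers are constrained to earn $z$, and for each $\ell$ add $|a_\ell|$ pairs whose sellers are constrained to earn $x_\ell$. In terms of these copies, the equation has coefficients $\pm1$. Applying the same construction to $R-f$ forces the buyer of a new pair to earn $f(x)$.

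Do this for every occurrence of a term in the inequalities (5), using an agent on the side required for pins. Impose all the resulting equations in all nine settings. For each $\sigma$, the normal vectors that satisfy the constraints so far form the graph of an affine map over the box.

Each inequality (5) now has the form (2) with distinct agents. Impose in $\sigma$ those that describe $K_\sigma$. By Lemma 4.2, $\mathcal C_\sigma$ is the part of the graph that lies over $K_\sigma$. No item has more than two copies, so Lemma 2.3 yields the required economy. ∎

## 5 Complexity

The upper bounds reflect the difference in shape between the TU-core and the restricted cores.

**Lemma 5.1.** *For XOR valuations, core non-emptiness is in $\Sigma_2^p$ in every restricted setting and in $\Delta_2^p$ for $\mathrm{TU}$.*

*Proof.* In a restricted setting, guess a vector of polynomial length, as provided by Lemma 2.2. Whether it is attainable and whether it is blocked are both questions in NP: guess an allocation of $N$ or of a coalition, respectively, and solve a linear program.

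For $\mathrm{TU}$, an NP oracle lets us compute $w(C)$ by binary search. It also lets us find a violated inequality of (1) by prefix search. The ellipsoid method decides emptiness of a polyhedron whose inequalities have polynomial length with polynomially many such separation calls [8, Chapter 6]. ∎

For the lower bounds, we need a short description of exponentially many deals. Let $\psi$ be a 3-CNF formula. A *formula contract* for $\psi$ is obtained from a compound contract without ties by the following additions.

- Each variable $v$ gets a new seller with two non-empty entries, indexed by $\beta\in\{0,1\}$. Entry $\beta$ contains an item $e_v$ and an item $e_{v,\gamma,\beta}$ for each clause $\gamma$ in which $v$ occurs. All items $e_v$ are added to the entry of $B$.
- Each clause $\gamma$ gets a new buyer. It has one entry for each truth assignment $\alpha$ to the variables of $\gamma$ that satisfies $\gamma$. This entry consists of the items $e_{v,\gamma,\alpha(v)}$.

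If $B$ is idle, none of these items is traded. Otherwise, the sellers of the variables choose a truth assignment, and the buyers of the clauses can absorb the offered items exactly when it satisfies $\psi$. So a formula contract has polynomial size and gives one plain deal for each satisfying assignment.

**Lemma 5.2.** *In each restricted setting $\sigma$, core non-emptiness is $\Sigma_2^p$-hard for XOR valuations, even with at most two copies of each item and a non-empty core in every other setting.*

*Proof.* Given a 3-CNF formula $\psi(x,z)$, it is $\Sigma_2^p$-complete to decide whether some $x\in\{0,1\}^n$ makes $\psi(x,\cdot)$ unsatisfiable [14].

Use a frame with $R=1$ and pairs $(i_{\ell\beta},j_{\ell\beta})$ for $\ell\in\{1,\dots,n\}$ and $\beta\in\{0,1\}$. For each $\ell$, impose in $\sigma$ the inequalities

$$\pi_{i_{\ell0}}+\pi_{i_{\ell1}}\ge1,\qquad\pi_{j_{\ell0}}+\pi_{j_{\ell1}}\ge1,\qquad2\max\{\pi_k,\pi_{k'}\}\ge2.$$

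Here $k,k'$ are the two sellers or the two buyers, as required by $\sigma$. The four payoffs sum to 2 in a normal vector. The inequalities therefore hold exactly when one of the two buyers earns 0 and the other earns 1. Let $x_\ell$ be the index $\beta$ of the buyer who earns 0. This identifies the solutions with the vectors $x\in\{0,1\}^n$.

Add a formula contract for $\psi$ with guests $G_\sigma$ and value 1. Extend entry $\beta$ of the seller of variable $x_\ell$ by a new item, and give $i_{\ell\beta}$ a new entry with net value zero that consists of this item. The deal of a satisfying assignment $(\xi,\zeta)$ is now a plain $\sigma$-test with inequality

$$\sum_{\ell=1}^n\pi_{i_{\ell\xi_\ell}}\ge1.$$

This says that $x\ne\xi$. By Lemma 4.2, the vectors in $\mathcal C_\sigma$ correspond exactly to those $x$ for which $\psi(x,\cdot)$ is unsatisfiable. The other settings have no tests, so their cores are non-empty. The menu economy has polynomial size, and Lemma 2.3 completes the reduction. ∎

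**Lemma 5.3.** *Non-emptiness of the TU-core is $\Delta_2^p$-hard for XOR valuations, even with one copy of each item.*

*Proof.* It is $\Delta_2^p$-complete to decide whether $x_n=1$ in the lexicographically largest satisfying assignment of a Boolean formula in $x_1,\dots,x_n$ [9]. We may add the zero vector to the satisfying assignments without changing the answer. Using auxiliary variables, we then convert the formula to a 3-CNF formula $\psi$.

Let $\nu(x)=1+\sum_\ell2^{n-\ell}x_\ell$. Let $\mu\ge1$ be the maximum of $\nu$ over the satisfying assignments of $\psi$. Let $\mu'$ be its maximum over those with $x_n=1$, or zero if there are none. We must decide whether $\mu'=\mu$.

Take three sellers $j_1,j_2,j_3$. For any two of them, add a formula contract for $\psi$ with these two guests, whose deals have value $2\nu(x)$. Add also a formula contract for $\psi\wedge x_n$ with all three guests, whose deals have value $3\nu(x)$. These values are obtained by placing the constant term on $B$ and the coefficient of $x_\ell$ on entry 1 of its seller. Every item has one copy. Any two deals share an agent, so at most one is executed, and $w(N)=\max\{2\mu,3\mu'\}$.

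If $\mu'=\mu$, give $\mu$ to each of the three sellers and zero to everyone else. This vector is attainable, and the members of every deal receive at least its value. So it is stable.

If $\mu'<\mu$, then $w(N)<3\mu$. Suppose that $\pi$ is stable. By Lemma 2.4, idle agents earn zero. If a deal with two guests is executed, say $j_1$ and $j_2$, the other two formula contracts with two guests force $\pi_{j_1},\pi_{j_2}\ge2\mu$. Otherwise, any two of the three sellers must together earn at least $2\mu$. In both cases $\pi(N)\ge3\mu$, a contradiction. Lemma 2.3 again provides XOR valuations. ∎

Lemmas 2.1 and 5.1 to 5.3, together with the collapse theorem, establish Theorem 1.4.

## 6 Concluding Remarks

For general valuations, the collapse theorem of [7] cannot be extended to any further pair of the 25 settings, even if equality of cores is weakened to a one-way implication between existence statements. Two copies of each item suffice to give the eight restricted cores arbitrary and independent polyhedral shapes, and to make their existence problem $\Sigma_2^p$-complete.

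Our economies use complementarities, many agents, and large numbers, so additional relations may hold in narrower classes of markets. Moreover, Theorem 1.1 prescribes the shapes of the cores but places them in disjoint parts of the payoff space, while Theorem 1.3 describes their overlaps one vector at a time. We leave open which shapes and overlaps can be prescribed together.
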